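\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\toD}{\overset{\mathcal{D}}{\longrightarrow}}

\title{Hazard Rate Deconvolution for Associated Data:\\
The Exact Covariance Threshold for Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
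\maketitle

\begin{abstract}
Lifetimes are often positively dependent and recorded with additive noise. We study the kernel deconvolution estimator of the hazard rate, with bandwidth $h_n$, when the lifetimes form a stationary associated sequence and the noise is ordinary smooth of any order $\beta>0$. We find the necessary and sufficient condition under which a covariance bound $O(j^{-a})$ guarantees the same Gaussian limit as for independent data. The condition is $a>1/(2\beta)$ for $\beta\le 1/6$, and $a>4/(2\beta+1)$ for $1/6\le\beta\le 3/2$. For $\beta>3/2$ it is $h_n^{2\beta-3}\sum_{j\le n}j^{-a}\to0$, which allows long memory. No assumption on joint densities and no blocking condition is needed. We also obtain quadratic mean convergence and confidence intervals. These results correct and strengthen the main theorem of Benjrada (2025).
\end{abstract}

\section{Introduction}

The hazard rate $\lambda(x)=f(x)/(1-F(x))$ of a lifetime with density $f$ and distribution function $F$ measures the risk of failure at age $x$. Two difficulties are common when it is estimated. Units that share a load or an environment have dependent lifetimes, and the lifetimes are seldom measured exactly. Both are present in the \emph{convolution model}
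\[
Y_i=X_i+e_i,\qquad i=1,\dots,n,
\]
in which only the $Y_i$ are observed. The latent sequence $\{X_i\}$ is strictly stationary with marginal density $f$. The errors $e_i$ are i.i.d.\ with a known density $r$ and are independent of $\{X_i\}$. We write $g=f*r$ for the density of $Y_i$. Positive dependence is expressed by the following notion of \citet{EPW}.

\begin{definition}
A family of random variables is \emph{associated} if $\Cov(\Phi(V),\Psi(V))\ge0$ for every finite vector $V$ of its members and all bounded measurable functions $\Phi,\Psi$ that are nondecreasing in each coordinate.
\end{definition}

We shall use three facts. The first two are in \citet{EPW}, and the third is due to \citet{Pitt}.
\begin{enumerate}
\item \textbf{Property $P_1$.} Independent variables are associated, and so is a union of mutually independent associated families.
\item \textbf{Property $P_2$.} Association is preserved by nondecreasing maps and by limits in distribution.
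\item \textbf{Property $P_3$.} A Gaussian family with nonnegative correlations is associated.
\end{enumerate}
The strength of the dependence is measured by $\theta_j=\Cov(X_1,X_{1+j})\ge0$.

The deconvolution kernel density estimator goes back to \citet{SC}, among others, and \citet{Fan} proved its asymptotic normality for independent data. \citet{Masry} treated weakly dependent associated data. \citet{Kulik} considered linear processes, and \citet{EE} considered random fields under mixing or physical dependence conditions. For the integrated risk, \citet[Proposition 4.1 and Remark 4.1]{CDT} showed that the covariance terms do not involve the noise, and bounded them for associated sequences. \citet{TP} studied that risk under association with nonstandard errors. \citet{Anevski} obtained limit laws for isotonic deconvolution estimators from mixing and subordinated Gaussian data.

The work closest to ours is \citet{B}, which concerns the hazard rate. Its Theorem 11 states a central limit theorem for errors of even order $\beta$. It assumes that $\sum_j j^\mu\theta_j<\infty$ for some $\mu>1$, together with a blocking condition that ties the covariances to the bandwidth $h_n$. The norming $\sqrt{nh_n^{2\beta}}$ and the variance given there need correction; see Remark~\ref{rem:source}.

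We know of no earlier result that determines how slowly $\theta_j$ may decay. We settle this question on the polynomial scale, for every $\beta>0$ and every bandwidth with $h_n\to0$ and $nh_n^{2\beta+1}\to\infty$. The bound $\theta_j=O(j^{-a})$ guarantees the limit law of the independent case \emph{if and only if}
\begin{equation}\label{threshold}
\begin{cases}
a>1/(2\beta), & 0<\beta\le 1/6,\\[2pt]
a>4/(2\beta+1), & 1/6\le\beta\le 3/2,\\[2pt]
h_n^{2\beta-3}\sum_{j=1}^n j^{-a}\to0, & \beta>3/2.
\end{cases}
\end{equation}
For exponential errors this means $a>4/3$. For Laplace errors and the usual bandwidth $h_n\asymp n^{-1/9}$ it means $a>8/9$, whereas the summability assumption of \citet{B} corresponds to $a>2$.

We first condition on the latent sequence, which reduces the problem to the error-free kernel estimator. This step builds on the conditional mean identity of \citet{SC}. It is close in spirit to the observation of \citet{CDT} and to the martingale decomposition of \citet{Kulik}. The main new ingredients come afterwards. They are a multiscale variance bound for kernel sums of associated variables, and two associated sequences that prove the necessity of \eqref{threshold} with a prescribed marginal law.

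The paper has four further sections.
\begin{itemize}
\item \textbf{Section 2} defines the estimators and discusses the hypotheses.
\item \textbf{Section 3} states the results.
\item \textbf{Section 4} lists questions that remain open.
\item \textbf{Section 5} gives the proofs.
\end{itemize}

\section{Estimates and Assumptions}

\subsection{Estimation}

For an integrable function $\zeta$, put $\phi_\zeta(t)=\int e^{\ii tu}\zeta(u)\,du$. Given a kernel $k$, define
\[
W_h(u)=\frac1{2\pi}\int e^{-\ii tu}\frac{\phi_k(t)}{\phi_r(t/h)}\,dt,\qquad
M_h(u)=\int_{-\infty}^uW_h(v)\,dv,\qquad K(u)=\int_{-\infty}^uk(v)\,dv .
\]
Lemma~\ref{lem:kernel} shows that $M_h$ exists as an improper integral. The density and the distribution function are estimated by
\[
f_n(x)=\frac1{nh_n}\sum_{i=1}^nW_{h_n}\Big(\frac{x-Y_i}{h_n}\Big),\qquad
F_n(x)=\frac1n\sum_{i=1}^nM_{h_n}\Big(\frac{x-Y_i}{h_n}\Big).
\]
For a fixed $\epsilon\in(0,1)$, the hazard rate estimator is the regularized ratio of \citet{B},
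\[
\lambda_n(x)=\frac{f_n(x)}{\max\{1-F_n(x),\epsilon\}} .
\]
Under our hypotheses it equals $f_n(x)/(1-F_n(x))$ with probability tending to one. The limit laws below therefore hold for the plain ratio too, with the same centring constants.

We compare these estimators with the ones that would be used if the $X_i$ were observed:
\begin{gather*}
f_n^*(x)=\frac1{nh_n}\sum_{i=1}^nk\Big(\frac{x-X_i}{h_n}\Big),\qquad
F_n^*(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\\
\lambda_n^*(x)=\frac{f_n^*(x)}{\max\{1-F_n^*(x),\epsilon\}} .
\end{gather*}

\subsection{Assumptions and Notation}

The point $x$ is fixed. The letters $c$ and $C$ stand for positive constants that depend neither on $n$ nor on the bandwidth.

\paragraph{(H1) The error density.}
The function $\phi_r$ has no real zero, and $t^\beta\phi_r(t)\to\beta_1$ as $t\to+\infty$, for some $\beta>0$ and some complex number $\beta_1\ne0$.

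\paragraph{(H2) The kernel.}
The function $k$ is real and continuously differentiable, $\int k=1$, and:
\begin{enumerate}
\item $|k(u)|+|k'(u)|\le C/(1+u^2)$ and $\int|uk(u)|\,du<\infty$;
\item $|t|^\beta\phi_k(t)$ belongs to $L^1(\R)\cap L^2(\R)$.
\end{enumerate}

\paragraph{(H3) The marginal distribution.}
We have $F(x)<1-\epsilon$, and:
\begin{enumerate}
\item $P(|X_1-x|\le p)\le C_0p$ for some $C_0$ and all $p>0$;
\item $f$ is bounded if $\beta\le1$.
\end{enumerate}

\paragraph{(H4) The bandwidth.}
$h_n\to0$, $nh_n\to\infty$ and $nh_n^{2\beta}\to\infty$.

\paragraph{(H5) The dependence.}
The sequence $\{X_i\}$ is associated, $EX_1^2<\infty$, and \emph{at least one} of the following holds:
\begin{enumerate}
\item $h_n^{2\beta}\sum_{j=1}^n\min\{1,h_n^{-3}\theta_j\}\to0$;
\item $\theta_j=O(j^{-a})$ for some $a>\max\{1,\ 4/(2\beta+1),\ 1/(2\beta)\}$.
\end{enumerate}

If $\beta>1$, then $\phi_r$ is integrable and we take $r$ bounded and uniformly continuous. Together with (H3)-2, this makes $g(y)=Er(y-X_1)$ bounded and continuous for every $\beta$. We set
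\[
\nu_n=\sqrt{nh_n^{2\beta+1}},\qquad
D_2=\frac1{2\pi|\beta_1|^2}\int|t|^{2\beta}|\phi_k(t)|^2dt,\qquad
\sigma^2(x)=\frac{D_2\,g(x)}{[1-F(x)]^2},
\]
and $\tilde\lambda_n(x)=Ef_n(x)/(1-EF_n(x))$.

\subsection{Comments on the Hypotheses}

Hypothesis (H1) covers the Laplace law and every gamma law. Condition (H3)-1 holds wherever $F$ is differentiable, and hence at almost every $x$. When $\beta\ge3/2$, the condition $\sum_j\theta_j<\infty$ implies (H5)-1 for every bandwidth, because $\sum_j\min\{h_n^3,\theta_j\}\to0$ by dominated convergence.

At every point satisfying (H3), our setting contains that of \citet{B}. There $\beta\ge2$ and the covariances are summable. The kernel is a density with a finite second moment, and its assumptions make $\phi_k$, $t\phi_k$ and their second derivatives integrable, which gives (H2)-1. We disregard the requirement $\phi_k(t)=O(t)$ at the origin made in that paper, since it conflicts with $\phi_k(0)=1$.

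\begin{example}
Let $X_j=\sum_{i\ge0}\alpha_i\varepsilon_{j-i}$, with centred i.i.d.\ innovations that have a density and a finite variance. Suppose that $0\le\alpha_i=O(i^{-d})$ with $1/2<d<1$. The sequence is associated and $\theta_j=O(j^{1-2d})$, which need not be summable. For Laplace errors, (H5)-1 holds whenever $h_nn^{2-2d}\to0$.
\end{example}

\begin{example}
Let the errors be gamma with shape $\beta<3/2$, and let $\theta_j\asymp j^{-a}$. Condition (H5)-1, which comes from bounding each covariance separately, requires $a>3/(2\beta)$. Condition (H5)-2 is strictly weaker. It lowers the critical exponent from $3/2$ to $4/3$ when $\beta=1$, and from $9$ to $3$ when $\beta=1/6$.
\end{example}

\section{Main Results}

We begin with second moments. We then give the limit law, the converse theorem and a confidence interval.

\subsection{The Quadratic Mean Convergence}

The first result concerns the latent sequence alone. The pairs $(X_1,X_j)$ need not have densities.

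\begin{theorem}\label{thm:latent}
Let $\{X_i\}$ be stationary, associated and square integrable, with $\theta_j=O(j^{-a})$ for some $a>1$. Assume \textup{(H2)}, \textup{(H3)-1} and $h_n\to0$, and put $\kappa=\max\{4/a-1,\,1/a\}$. Then, for every $\eta>0$,
\[
\Var f_n^*(x)=O\big(n^{-1}h_n^{-1-\kappa-\eta}\big).
\]
\end{theorem}

For $a>1$, the inequality in (H5)-2 says exactly that $\kappa<2\beta$. The variance above is then $o(\nu_n^{-2})$, which leads to the next theorem.

\begin{theorem}\label{thm:qm}
Under \textup{(H1)--(H5)},
\[
nh_n^{2\beta+1}\Var\lambda_n(x)\to\sigma^2(x)
\qquad\text{and}\qquad
E\lambda_n(x)=\tilde\lambda_n(x)+o(\nu_n^{-1}).
\]
\end{theorem}

\begin{corollary}\label{cor:mse}
Assume \textup{(H1)--(H5)}, $\int uk(u)\,du=0$ and $\int u^2|k(u)|\,du<\infty$. Let $f$ be bounded, and twice continuously differentiable near $x$. Then
\[
E[\lambda_n(x)-\lambda(x)]^2=\frac{\sigma^2(x)}{nh_n^{2\beta+1}}+b(x)^2h_n^4+o(\nu_n^{-2}+h_n^4),
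\]
where
\[
b(x)=\frac{f''(x)+\lambda(x)f'(x)}{2[1-F(x)]}\int u^2k(u)\,du .
\]
\end{corollary}

\subsection{The Asymptotic Normality}

The contribution of the noise is Gaussian as soon as the latent sequence obeys the law of large numbers
\begin{equation}\label{lln}
\frac1n\sum_{i=1}^n\varphi(X_i)\to E\varphi(X_1)\ \text{ in }L^1\qquad\text{whenever }E|\varphi(X_1)|<\infty .
\end{equation}
This holds for every stationary ergodic sequence, associated or not.

\begin{proposition}\label{prop:reduction}
Assume \textup{(H1)--(H4)} and \eqref{lln}. Then $\nu_n(\lambda_n(x)-\lambda_n^*(x))\toD\cN(0,\sigma^2(x))$. Moreover, for any real numbers $b_n$,
\begin{equation}\label{anycentre}
\nu_n(\lambda_n(x)-b_n)\toD\cN(0,\sigma^2(x))
\end{equation}
holds if and only if $\nu_n(\lambda_n^*(x)-b_n)\to0$ in probability.
\end{proposition}

The following two theorems form our main result.

\begin{theorem}\label{thm:an}
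Under \textup{(H1)--(H5)},
\begin{equation}\label{clt}
\sqrt{nh_n^{2\beta+1}}\,\big(\lambda_n(x)-E\lambda_n(x)\big)\toD\cN(0,\sigma^2(x)).
\end{equation}
\end{theorem}

For $a>0$, let $\mathcal A(f,a)$ be the class of stationary associated sequences with marginal density $f$ and $\theta_j=O(j^{-a})$.

\begin{theorem}\label{thm:sharp}
Assume \textup{(H1)--(H3)}, $h_n\to0$ and $nh_n^{2\beta+1}\to\infty$. Suppose that $f$ has a finite second moment and is continuous and positive at $x$. For each $a>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] \eqref{clt} holds for every sequence in $\mathcal A(f,a)$;
\item[(ii)] for every sequence in $\mathcal A(f,a)$, \eqref{anycentre} holds with some constants $b_n$;
\item[(iii)] condition \eqref{threshold} holds.
\end{enumerate}
\end{theorem}

In particular, summability of the covariances guarantees \eqref{clt} exactly when $\beta\ge3/2$. For $\beta\le3/2$ the threshold does not depend on the bandwidth, and the conclusion can fail at the critical exponent itself. For $\beta>3/2$ and $h_n\asymp n^{-1/(2\beta+5)}$, which balances the two terms of Corollary~\ref{cor:mse}, condition \eqref{threshold} reads $a>8/(2\beta+5)$.

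\begin{remark}\label{rem:source}
Theorem 11 of \citet{B} uses the norming $\sqrt{nh_n^{2\beta}}=\nu_n/\sqrt{h_n}$. When $g(x)>0$, Theorem~\ref{thm:an} shows that the statistic normed in this way is not tight for any centring, even for independent data. The discrepancy arises because $\Var f_n(x)$ is taken there to be of order $(nh_n^{2\beta})^{-1}$, while its order is $(nh_n^{2\beta+1})^{-1}$. At the correct scale, $F_n(x)$ does not contribute to the limiting variance.
\end{remark}

\begin{remark}
For long-memory linear processes with nonnegative coefficients and $\beta>2$, condition (H5)-1 overlaps the large-bandwidth case of \citet[Theorem 2.7]{Kulik}, where a different norming is stated. That statement relies on Lemma B of the same paper, which asserts that $h^\beta\int W_h\to1$. However, $\int W_h=\phi_k(0)/\phi_r(0)=1$ whenever $W_h$ is integrable.
\end{remark}

To estimate the variance, put
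\[
g_n(x)=\frac1{nh_n}\sum_{i=1}^nk\Big(\frac{x-Y_i}{h_n}\Big),\qquad
\sigma_n^2(x)=\frac{D_2\,|g_n(x)|}{\max\{1-F_n(x),\epsilon\}^2}.
\]

\begin{corollary}\label{cor:ci}
Under the assumptions of Corollary~\ref{cor:mse}, suppose that $nh_n^{2\beta+5}\to\gamma^2$ with $0\le\gamma<\infty$. Then $\nu_n(\lambda_n(x)-\lambda(x))\toD\cN(\gamma b(x),\sigma^2(x))$. If $\gamma=0$ and $g(x)>0$, the interval with endpoints
\[
\lambda_n(x)\pm z_{1-\zeta/2}\,\frac{\sigma_n(x)}{\sqrt{nh_n^{2\beta+1}}}
\]
covers $\lambda(x)$ with probability tending to $1-\zeta$. Here $z_{1-\zeta/2}$ is the standard normal quantile.
\end{corollary}

\section{Future Directions}

Theorem~\ref{thm:sharp} shows that the limit $\cN(0,\sigma^2(x))$ can fail outside \eqref{threshold}. It does not describe the other limits that may occur there, possibly with another norming. A studentization that remains valid in that range would be useful.

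Our results are pointwise. Simultaneous bands require uniform control of $\lambda_n^*$, and their covariance threshold is not determined here. Finally, we do not know for which $a$ the factor $h_n^{-\eta}$ in Theorem~\ref{thm:latent} can be removed. This matters for covariances within a logarithmic factor of the critical power.

\section{Proofs and Auxiliary Results}

We write $h=h_n$, assume $h\le1/2$, and omit the argument $x$ from the estimators. Let $\cX=\sigma(X_i:i\ge1)$. We shall use the weights
\[
\omega_p(y)=\frac1{1+(y-x)^2/p^2},\qquad p>0 .
\]
They lie in $(0,1]$, are nondecreasing in $p$, and are $(1/p)$-Lipschitz in $y$. By (H3)-1,
\begin{equation}\label{omega}
E\omega_p(X_1)\le\int_0^1P\big(|X_1-x|\le p/\sqrt s\big)\,ds\le2C_0p .
\end{equation}
Put $k_i=k((x-X_i)/h)$ and $K_i=K((x-X_i)/h)$. By (H2)-1 and \eqref{omega},
\begin{equation}\label{ki}
|k_i|\le C\omega_h(X_i),\qquad E|k_i|+Ek_i^2\le Ch .
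\end{equation}
Since $K((x-y)/p)=\int k(u)\one\{y\le x-pu\}\,du$, we also have, for every $p>0$,
\begin{equation}\label{Kp}
E\Big|K\Big(\frac{x-X_1}p\Big)-\one\{X_1\le x\}\Big|\le\int|k(u)|\,P(|X_1-x|\le p|u|)\,du\le Cp .
\end{equation}

The next inequality is the Lipschitz form of a lemma of \citet{Birkel}; see \citet[Chapter 1, Section 5]{BS}.

\begin{lemma}\label{lem:cov}
Let $\{X_i\}$ be associated and square integrable, and let $A,B$ be disjoint finite sets of indices. If $\Phi$ and $\Psi$ are bounded and have Lipschitz constants $l_\Phi$ and $l_\Psi$ for the $\ell^1$ norm, then
\[
\big|\Cov\big(\Phi(X_i,i\in A),\Psi(X_j,j\in B)\big)\big|\le l_\Phi l_\Psi\sum_{i\in A}\sum_{j\in B}\Cov(X_i,X_j).
\]
\end{lemma}

It follows that an associated sequence with $n^{-1}\sum_{j\le n}\theta_j\to0$ satisfies \eqref{lln}. Indeed, the lemma gives convergence in $L^2$ for bounded Lipschitz $\varphi$, and such functions are dense in $L^1(f(y)\,dy)$. This applies to every member of $\mathcal A(f,a)$, and so under (H5)-2. It also applies under (H4) and (H5)-1, because $\theta_j\le\Var X_1$ and $n^{-1}\sum_{j\le n}\min\{1,\theta_j\}=o(1/(nh^{2\beta}))$.

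\subsection{The Contribution of the Noise}

\begin{lemma}\label{lem:kernel}
Assume \textup{(H1)--(H3)}, and put $L_h=h^\beta W_h$.
\begin{enumerate}
\item[(i)] $\|L_h\|_\infty\le C$, and $L_h$ converges in $L^2(\R)$, as $h\to0$, to a function $L$ with $\int L^2=D_2$.
\item[(ii)] $M_h$ is well defined, and $EM_h((x-Y_1)/h)^2\le Ch^{-2\beta}$.
\item[(iii)] $E[W_h((x-Y_i)/h)\mid\cX]=k_i$ and $E[M_h((x-Y_i)/h)\mid\cX]=K_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Hypothesis (H1) and the identity $\phi_r(-t)=\overline{\phi_r(t)}$ give $|1/\phi_r(t)|\le C(1+|t|)^\beta$. Hence $h^\beta\phi_k(t)/\phi_r(t/h)$ is dominated by $C(1+|t|)^\beta|\phi_k(t)|$, which is in $L^1\cap L^2$. For $t\ne0$ it converges to a limit of modulus $|t|^\beta|\phi_k(t)|/|\beta_1|$. Dominated convergence and Plancherel's theorem give (i).

(ii) Put $w_h=h^{-1}W_h(\cdot/h)$ and $\bar k_h=h^{-1}k(\cdot/h)$. Since $\phi_r$ has no zero on $[-1,1]$, Wiener's lemma \citep[Chapter VIII]{Katz} provides $\zeta\in L^1(\R)$ with $\phi_\zeta=1/\phi_r$ on that interval. Then $w_h=\zeta*\bar k_h+J_h'$, where
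\[
J_h(y)=\frac1{2\pi}\int_{|t|>1}\frac{e^{-\ii ty}}{-\ii t}\,\phi_k(ht)\Big(\frac1{\phi_r(t)}-\phi_\zeta(t)\Big)dt .
\]
The function $J_h$ is bounded, and it vanishes at $\pm\infty$ by the Riemann--Lebesgue lemma. Therefore
\[
M_h(y/h)=\int_{-\infty}^y\zeta*\bar k_h+J_h(y),
\]
and the first term is at most $\|\zeta\|_1\|k\|_1$ in modulus. By Plancherel's theorem,
\[
\|J_h\|_2^2\le C\int_{|t|>1}|t|^{2\beta-2}|\phi_k(ht)|^2dt
\le Ch^{-2\beta}\int_1^{1/h}\frac{dt}{t^2}+Ch^{1-2\beta}\int_{|s|>1}|s|^{2\beta}|\phi_k(s)|^2ds\le Ch^{-2\beta}.
\]
Since $g$ is bounded, (ii) follows.

(iii) Fubini's theorem and Fourier inversion give $w_h*r=\bar k_h$, which is the first identity. The function $M_h(\cdot/h)$ is bounded, has the bounded continuous derivative $w_h$, and vanishes at $-\infty$. Its convolution with $r$ thus has derivative $\bar k_h$ and vanishes at $-\infty$. It therefore equals $K(\cdot/h)$.
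\end{proof}

\begin{lemma}\label{lem:noise}
Assume \textup{(H1)--(H4)} and \eqref{lln}, and put $A_n=\nu_n(f_n-f_n^*)$.
\begin{enumerate}
\item[(i)] $\nu_n^2E(F_n-F_n^*)^2\le Ch$, and both $F_n$ and $F_n^*$ tend to $F(x)$ in $L^1$.
\item[(ii)] $EA_n^2\to D_2g(x)$, and $E[e^{\ii tA_n}\mid\cX]\to e^{-t^2D_2g(x)/2}$ in $L^1$ for each real $t$.
\item[(iii)] $g_n\to g(x)$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $\cX$, the $Y_i$ are independent. Lemma~\ref{lem:kernel} therefore gives $E(F_n-F_n^*)^2\le C/(nh^{2\beta})$, which tends to zero. By \eqref{Kp} and \eqref{lln}, $F_n^*\to F(x)$ in $L^1$.

(ii) We first show that if $\chi_h\to\chi$ in $L^1(\R)$, then
\begin{equation}\label{identity}
\frac1{nh}\sum_{i=1}^nE\Big[\chi_h\Big(\frac{x-Y_i}h\Big)\Bigm|\cX\Big]\to g(x)\int\chi\qquad\text{in }L^1 .
\end{equation}
The left side is $n^{-1}\sum_ir_h(x-X_i)$, where $r_h(y)=\int\chi_h(u)r(y-hu)\,du$. Let $\|\cdot\|$ be the supremum norm if $\beta>1$ and the $L^1(\R)$ norm if $\beta\le1$. In both cases $\|r(\cdot-z)-r\|\to0$ as $z\to0$, so
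\[
\Big\|r_h-r\int\chi\Big\|\le\|\chi_h-\chi\|_1\|r\|+\int|\chi(u)|\,\|r(\cdot-hu)-r\|\,du\to0 .
\]
Using (H3)-2 when $\beta\le1$, we obtain $E|r_h(x-X_1)-r(x-X_1)\int\chi|\to0$. Now \eqref{identity} follows from \eqref{lln} with $\varphi=r(x-\cdot)$.

Write $A_n=\sum_iA_{n,i}$, where $A_{n,i}=(nh)^{-1/2}[L_h((x-Y_i)/h)-h^\beta k_i]$. Given $\cX$, these variables are independent, centred and bounded by $C(nh)^{-1/2}$. Their conditional variances $v_{n,i}$ have the sum
\[
v_n=\frac1{nh}\sum_{i=1}^nE\Big[L_h^2\Big(\frac{x-Y_i}h\Big)\Bigm|\cX\Big]-\frac{h^{2\beta}}{nh}\sum_{i=1}^nk_i^2 .
\]
By \eqref{identity} with $\chi_h=L_h^2$, and by \eqref{ki}, $v_n\to D_2g(x)$ in $L^1$. This proves the first claim, since $EA_n^2=Ev_n$. Taylor's formula gives, for fixed $t$,
\[
\big|E[e^{\ii tA_n}\mid\cX]-e^{-t^2v_n/2}\big|
\le\sum_{i=1}^n\Big(\frac{|t|^3}6E\big[|A_{n,i}|^3\mid\cX\big]+\frac{t^4}8v_{n,i}^2\Big)\le\frac{Cv_n}{\sqrt{nh}},
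\]
which proves the second claim.

(iii) We have $E\Var(g_n\mid\cX)\le\|g\|_\infty\|k\|_2^2/(nh)$, and $E[g_n\mid\cX]\to g(x)$ by \eqref{identity} with $\chi_h=k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
By Lemma~\ref{lem:noise}(i), both $1-F_n$ and $1-F_n^*$ exceed $\epsilon$ with probability tending to one. On that event,
\[
\lambda_n-\lambda_n^*=\frac{(f_n-f_n^*)+\lambda_n^*(F_n-F_n^*)}{1-F_n}.
\]
By \eqref{ki}, $E|\lambda_n^*|\le C$. Hence $\nu_n(\lambda_n-\lambda_n^*)=A_n/(1-F(x))+o_P(1)$, and the first assertion follows from Lemma~\ref{lem:noise}(ii). Since $\lambda_n^*$ is $\cX$-measurable, the same lemma gives
\[
Ee^{\ii t\nu_n(\lambda_n-b_n)}=e^{-t^2\sigma^2(x)/2}\,Ee^{\ii t\nu_n(\lambda_n^*-b_n)}+o(1).
\]
So \eqref{anycentre} holds exactly when the last expectation tends to $1$ for every $t$. This is equivalent to $\nu_n(\lambda_n^*-b_n)\to0$ in probability.
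\end{proof}

\subsection{The Contribution of the Latent Sequence}

For a finite set $B$ of indices, put $T_B(p)=\sum_{i\in B}\omega_p(X_i)$. This is a smoothed count of the visits to within distance $p$ of $x$. We show that a large count forces many well separated blocks, at some scale, to have large counts simultaneously. This dichotomy is modelled on the broad--narrow decomposition of \citet{BG} in harmonic analysis.

\begin{lemma}\label{lem:tree}
Under the assumptions of Theorem~\ref{thm:latent}, for each $\eta\in(0,1)$ there is a constant $C$ such that
\[
ET_{\{1,\dots,q\}}(h)^2\le Cq\,h^{1-\kappa-3\eta}\qquad\text{for all }h\le1/2\text{ and }1\le q\le h^{-4/a}.
\]
\end{lemma}

\begin{proof}
Fix an integer $N\ge9/\eta$, and then an integer $R\ge2N$ with $(4/a)\log(4N)\le\eta\log R$. Constants may depend on $N$ and $R$. Let $m=R^S$ be the least power of $R$ with $m\ge q$. Put
\[
T=T_{\{1,\dots,m\}}(h),\qquad\Gamma=2R(4N)^S,\qquad s_0=Rh^{-\kappa-\eta}.
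\]
These choices give
\begin{equation}\label{sizes}
m\le Rq\le Rh^{-4/a},\qquad S\le C\log(1/h),\qquad\Gamma\le Ch^{-\eta}.
\end{equation}
Since the weights are positive, it suffices to bound $ET^2$. Split $\{1,\dots,m\}$ into $R$ consecutive blocks of equal length, called its children, and repeat this down to singletons. Fix $s\ge s_0$.

\emph{Step 1: finding separated blocks.} Call a block $B$ of length $R^d$ \emph{heavy} if $T_B(h)\ge t_d:=2R(4N)^ds$. Suppose that $T\ge\Gamma s$. Then $\{1,\dots,m\}$ is heavy. No singleton is heavy, because $2Rs>1$. So some heavy block $B$, of length $R^d$ with $d\ge1$, has no heavy child.

Every child $B'$ of $B$ has $T_{B'}(h)<t_d/(4N)$. If fewer than $2N$ children had $T_{B'}(h)\ge s$, we would get $T_B(h)<t_d/2+Rs\le t_d$, a contradiction. So at least $2N$ children have this property. Keeping every second one, we obtain pairwise nonadjacent children $B_1,\dots,B_N$ with $T_{B_v}(h)\ge s$ for all $v$. Their common length $\ell$ satisfies $s\le\ell\le m$.

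\emph{Step 2: the probability of one configuration.} Fix pairwise nonadjacent children $B_1,\dots,B_N$ of one block, with common length $\ell\in[s,m]$. Put $p=h^\eta s/\ell$. By \eqref{sizes},
\[
p\ge h^\eta s_0/m\ge h^{4/a-\kappa}\ge h .
\]
Hence $\chi_v=\min\{1,T_{B_v}(p)/s\}$ dominates $\one\{T_{B_v}(h)\ge s\}$. By \eqref{omega}, $E\chi_v\le2C_0h^\eta$. Any product of distinct $\chi_v$ is $(ps)^{-1}$-Lipschitz for the $\ell^1$ norm. Indices in different blocks $B_v$ are more than $\ell$ apart. Lemma~\ref{lem:cov} now gives
\begin{align*}
P\big(T_{B_v}(h)\ge s\text{ for all }v\big)
&\le\prod_{v=1}^NE\chi_v+\sum_{v=2}^N|\Cov(\chi_1\cdots\chi_{v-1},\chi_v)|\\
&\le Ch^9+C\frac{\ell^{2-a}}{(ps)^2}=Ch^9+Ch^{-2\eta}\ell^{4-a}s^{-4}.
\end{align*}
We claim that $\ell^{3-a}\le Ch^{1-3\kappa}$. If $a\le3$, then $\kappa=4/a-1$ and the claim follows from $\ell\le Rh^{-4/a}$. If $a>3$, then $\kappa=1/a$ and it follows from $\ell\ge s\ge h^{-1/a}$.

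\emph{Step 3: summation.} There are at most $S$ possible lengths $\ell$, each a power of $R$. For each of them there are at most $2^Rm/\ell$ configurations. Steps 1 and 2 yield
\[
P(T\ge\Gamma s)\le Cm\big(h^9+Sh^{1-3\kappa-2\eta}s^{-4}\big),\qquad s\ge s_0 .
\]
Since $0\le T\le m$ and $ET\le2C_0mh$,
\begin{align*}
ET^2&\le\Gamma s_0\,ET+\int_{\Gamma s_0}^\infty2t\,P(T\ge t)\one\{t\le m\}\,dt\\
&\le Cm\big(\Gamma s_0h+m^2h^9+S\Gamma^2h^{1-3\kappa-2\eta}s_0^{-2}\big).
\end{align*}
By \eqref{sizes} and $a>1$, the three terms in parentheses are at most $Ch^{1-\kappa-2\eta}$, $Ch$ and $C\log(1/h)\,h^{1-\kappa-2\eta}$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
Let $q=\min\{n,\lfloor h^{-4/a}\rfloor\}$. Split $\{1,\dots,n\}$ into at most $2n/q$ consecutive blocks of length $q$, the last one possibly shorter. Expand $\Var\sum_ik_i$ over pairs of blocks.

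By \eqref{ki}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:tree}, equal and adjacent blocks contribute at most $Cnh^{1-\kappa-3\eta}$. Other pairs occur only if $q=\lfloor h^{-4/a}\rfloor$. By Lemma~\ref{lem:cov}, they contribute at most
\[
Cnh^{-2}\sum_{j>q}j^{-a}\le Cnh^{2-4/a}\le Cnh^{1-\kappa}.
\]
Divide by $(nh)^2$ and note that $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:qm} and~\ref{thm:an}]
We first show that
\begin{equation}\label{negligible}
\nu_n^2\big(\Var f_n^*+\Var F_n^*\big)\to0 .
\end{equation}
Lemma~\ref{lem:cov} and \eqref{ki} give
\begin{equation}\label{pairs}
|\Cov(k_1,k_{1+j})|\le Ch\min\{1,h^{-3}\theta_j\},\qquad|\Cov(K_1,K_{1+j})|\le C\min\{1,h^{-2}\theta_j\}.
\end{equation}
So the left side of \eqref{negligible} is at most $Ch^{2\beta}(1+\sum_{j\le n}\min\{1,h^{-3}\theta_j\})$. This settles case (H5)-1.

Under (H5)-2 we have $\kappa<2\beta$, and Theorem~\ref{thm:latent} with a small $\eta$ gives $\nu_n^2\Var f_n^*\to0$. If $\beta>1/2$, then \eqref{pairs} gives $\nu_n^2\Var F_n^*\le Ch^{2\beta-1}\to0$.

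If $\beta\le1/2$, then $a>2$, and we use the smoothing device of \citet{BPR}. By \eqref{Kp}, replacing $h$ in $K_i$ by any $p\ge h$ changes $K_i$ by at most $Cp$ in $L^1$. Since $K$ is bounded, Lemma~\ref{lem:cov} gives $|\Cov(K_1,K_{1+j})|\le C(p+\theta_j/p^2)$. Take $p=\theta_j^{1/3}$ when $\theta_j\ge h^3$, and use \eqref{pairs} otherwise. In both cases the covariance is at most $C\theta_j^{2/3}/h$ in modulus. These bounds are summable in $j$, so $\nu_n^2\Var F_n^*\le Ch^{2\beta}\to0$. This proves \eqref{negligible}.

Put $Z_n=\nu_n(f_n-Ef_n)$. We have $Ef_n=Ef_n^*$ and $EF_n=EF_n^*$. Lemma~\ref{lem:noise} and \eqref{negligible} therefore give
\[
Z_n\toD\cN(0,D_2g(x)),\qquad EZ_n^2\to D_2g(x),\qquad\nu_n^2\Var F_n\to0 .
\]
The first two limits imply that $\{Z_n^2\}$ is uniformly integrable.

Let $Q_n=\max\{1-F_n,\epsilon\}$ and $\bar Q_n=1-EF_n$, so that $\bar Q_n\to1-F(x)>\epsilon$. For large $n$, the difference $G_n=1/Q_n-1/\bar Q_n$ satisfies $|G_n|\le\min\{\epsilon^{-1},\epsilon^{-2}|F_n-EF_n|\}$. Thus $G_n$ is bounded and tends to zero in probability, and $\nu_nG_n\to0$ in $L^2$. Since $Ef_n$ is bounded,
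\[
\nu_n(\lambda_n-\tilde\lambda_n)=\frac{Z_n}{\bar Q_n}+Z_nG_n+\nu_nG_n\,Ef_n=\frac{Z_n}{1-F(x)}+o_{L^2}(1).
\]
Taking means and variances proves Theorem~\ref{thm:qm}. Theorem~\ref{thm:an} follows from the same expansion.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:mse} and~\ref{cor:ci}]
We have $Ef_n=\int k(u)f(x-hu)\,du$ and $EF_n=\int k(u)F(x-hu)\,du$. For $H=f$ and $H=F$, the assumptions give $|H(x+z)-H(x)-zH'(x)|\le Cz^2$ for all $z$. By dominated convergence,
\[
\int k(u)H(x-hu)\,du=H(x)+\tfrac12h^2H''(x)\int u^2k(u)\,du+o(h^2).
\]
Hence $\tilde\lambda_n=\lambda(x)+b(x)h^2+o(h^2)$. Both corollaries now follow from Theorems~\ref{thm:qm} and~\ref{thm:an}, since $\sigma_n^2\to\sigma^2(x)$ in probability by Lemma~\ref{lem:noise}.
\end{proof}

\subsection{Necessity of the Covariance Condition}

A lower bound on a variance does not exclude convergence in probability. We use the following elementary criterion instead.

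\begin{lemma}\label{lem:test}
Let $V_n$ and $Z_n$ be random variables with $\sup_n\Var V_n<\infty$, $EZ_n=0$ and $\sup_nEZ_n^4<\infty$. If $V_n-d_n\to0$ in probability for some constants $d_n$, then $\Cov(V_n,Z_n)\to0$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, $EV_n-d_n$ is bounded. So $V_n-d_n$ is bounded in $L^2$, and hence tends to zero in $L^{4/3}$. H\"older's inequality gives $|\Cov(V_n,Z_n)|\le\|V_n-d_n\|_{4/3}\|Z_n\|_4\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The bandwidth satisfies (H4). Condition \eqref{threshold} implies (H5)-2 if $\beta\le3/2$ and (H5)-1 if $\beta>3/2$. So (iii) implies (i) by Theorem~\ref{thm:an}, and (i) clearly implies (ii). Assume (ii) from now on.

Take any sequence in $\mathcal A(f,a)$, with its constants $b_n$. By Proposition~\ref{prop:reduction}, $\nu_n(\lambda_n^*-b_n)\to0$ in probability. Since $\nu_n\to\infty$ and $E|\lambda_n^*|\le C$, the $b_n$ are bounded. Multiplying by $1-F_n^*$, we obtain
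\begin{equation}\label{Un}
U_n:=\frac{\nu_n}{nh}\sum_{i=1}^n\Phi_n(X_i)\to0\quad\text{in probability},
\end{equation}
where $\Phi_n(y)=k((x-y)/h)-hb_n[1-K((x-y)/h)]$. By (H2) and \eqref{ki},
\begin{equation}\label{Phi}
E|\Phi_n(X_1)|+E\Phi_n(X_1)^2\le Ch,\qquad\|\Phi_n'\|_1\le C .
\end{equation}
Fix $\delta\in(0,1)$ and $f_0>0$ such that $F(x+\delta)<1$ and $f_0\le f\le C$ on $[x-\delta,x+\delta]$. We apply \eqref{Un} to two particular sequences.

\medskip
\emph{Step 1: persistent local perturbations.} We prove that
\begin{equation}\label{Delta}
\Delta_n:=h^{2\beta+1}\sum_{j=1}^n\min\{1,h^{-4}j^{-a}\}\to0 .
\end{equation}
Suppose not. Since $k'$ is continuous and not identically zero, there is a smooth $\psi\ge0$ with $\int k'\psi\ne0$ and $|\psi'|\le f_0$, supported in $\{1/\Lambda\le|u|\le\Lambda\}$ for some $\Lambda\ge2$. Choose $n_1<n_2<\cdots$ so that, with $\tau_l=h_{n_l}$,
\[
\inf_l\Delta_{n_l}>0,\qquad\Lambda\tau_1\le\delta,\qquad\tau_{l+1}<\tau_l/\Lambda^2,\qquad\tau_{l+1}^4\le n_l^{-a}.
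\]
The functions $\psi_l(y)=\tau_l\psi((x-y)/\tau_l)$ have disjoint supports in $[x-\delta,x+\delta]$, and $|\psi_l'|\le f_0$. So for every $s\in[-1,1]^{\mathbb N}$,
\[
F^s=F-\sum_ls_l\psi_l
\]
is a distribution function. Its quantile function $Q(u,s)$ is nondecreasing in $u$ and in each $s_l$.

Put $m_l=\tau_l^{-4/a}$ and
\[
\rho_l(t)=(1-|t|/n_l)_+\,(1+|t|/m_l)^{-a}.
\]
This function is even and continuous, is convex on $[0,\infty)$, and decreases there from $1$ to $0$. By P\'olya's criterion it is positive definite. Let $\{\varepsilon_i^{(l)}\}_i$, $l\ge1$, be independent stationary centred Gaussian sequences with covariance functions $\rho_l$. Let $\xi_i^{(l)}$ be the sign of $\varepsilon_i^{(l)}$, and write $\xi_i=(\xi_i^{(l)})_{l\ge1}$. With i.i.d.\ variables $u_i$, uniform on $(0,1)$ and independent of the Gaussian sequences, define
\[
X_i=Q(u_i,\xi_i).
\]
This sequence is stationary, and its marginal distribution function is $EF^{\xi_i}=F$. If the coordinates of $\xi_i$ beyond the first $l$ are replaced by zero, the resulting sequence is associated by $P_1$--$P_3$. As $l\to\infty$, the conditional distribution functions converge uniformly. Hence $\{X_i\}$ is associated by $P_2$.

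Given $\xi=(\xi_i)_i$, the $X_i$ are independent. For every Lipschitz function $\Phi$, integration by parts gives
\begin{equation}\label{condmean}
E[\Phi(X_i)\mid\xi]=\int\Phi f+\sum_l\xi_i^{(l)}\int\Phi'\psi_l .
\end{equation}
Also, $\Cov(\xi_1^{(l)},\xi_{1+j}^{(l)})=\frac2\pi\arcsin\rho_l(j)\le\rho_l(j)$. Taking $\Phi(y)=y$, we find for $j\ge1$ that
\[
\theta_j\le C\sum_l\tau_l^4\rho_l(j)\le C\sum_{l:\,n_l>j}\min\{\tau_l^4,j^{-a}\}.
\]
Let $l_0$ be the first index in the last sum. Its term is at most $j^{-a}$. The other terms add up to at most $2\tau_{l_0+1}^4\le2n_{l_0}^{-a}\le2j^{-a}$. So the sequence belongs to $\mathcal A(f,a)$, and \eqref{Un} applies to it.

By \eqref{Phi}, $E\Var(U_n\mid\xi)\le Ch^{2\beta}$. Hence $E[U_n\mid\xi]\to0$ in probability. Now take $n=n_l$, so that $h=\tau_l$, and put
\[
\Sigma_l^2=\Var\sum_{i=1}^n\varepsilon_i^{(l)},\qquad
V_l=\frac1{\Sigma_l}\sum_{i=1}^n\xi_i^{(l)},\qquad
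Z_l=\frac1{\Sigma_l}\sum_{i=1}^n\varepsilon_i^{(l)} .
\]
By \eqref{condmean}, $E[U_n\mid\xi]=\gamma_lV_l+V_l'$, where $V_l'$ is independent of $V_l$ and
\[
\gamma_l=\frac{\nu_n\Sigma_l}{nh}\int\Phi_n'\psi_l=-\frac{\nu_n\Sigma_l}n\Big(\int k'\psi+hb_n\int k\psi\Big).
\]
Furthermore,
\[
\Sigma_l^2=\sum_{|j|<n}(n-|j|)\rho_l(j)\ge\frac n4\sum_{0\le j\le n/2}(1+j/m_l)^{-a}\ge cn\sum_{j=1}^n\min\{1,h^{-4}j^{-a}\}.
\]
Thus $(\nu_n\Sigma_l/n)^2\ge c\Delta_{n_l}$, and $\liminf_l|\gamma_l|>0$.

By independence and Fubini's theorem, there are constants $d_l$ such that
\[
E\min\{1,|\gamma_lV_l-d_l|\}\le E\min\{1,|\gamma_lV_l+V_l'|\}\to0 .
\]
So $V_l-d_l/\gamma_l\to0$ in probability. However, $\Var V_l\le1$ and $Z_l$ is standard normal. Since $E[\xi_i^{(l)}\varepsilon_j^{(l)}]=\sqrt{2/\pi}\,\rho_l(i-j)$, we have $\Cov(V_l,Z_l)=\sqrt{2/\pi}$. This contradicts Lemma~\ref{lem:test} and proves \eqref{Delta}.

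\medskip
\emph{Step 2: long-lasting shocks.} Let $\beta<1/6$ and $a_0=1/(2\beta)$. We prove that $a>a_0$. Suppose not. Then $\mathcal A(f,a_0)\subset\mathcal A(f,a)$.

We use a stationary shock model of the type introduced by \citet{MO}. A shock of level $y$ has duration
\[
d(y)=|y-x|^{-2\beta}\quad\text{if }0<|y-x|\le\delta,\qquad d(y)=1\quad\text{otherwise}.
\]
Let $\Pi$ be a Poisson process on $\R\times\{y:F(y)<1\}$ with intensity $\mu(dt,dy)=\lambda(y)d(y)^{-1}\,dt\,dy$. A point $(t,y)$ \emph{covers} the index $i$ if $t\le i<t+d(y)$. Define the stationary sequence
\[
X_i=\inf\{y:(t,y)\in\Pi\text{ covers }i\}.
\]
Write $\bar F=1-F$. The number of points that cover $i$ and have level at most $u$ is Poisson with mean $\int_{-\infty}^u\lambda=-\log\bar F(u)$. Hence $P(X_i>u)=\bar F(u)$.

Each $X_i$ is a nonincreasing function of $\Pi$. By the Harris--FKG inequality \citep[Theorem 20.4]{LP}, two bounded nonincreasing functions of a Poisson process have a nonnegative covariance. So $\{X_i\}$ is associated.

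For $j\ge1$ and $\bar F(u)\bar F(v)>0$, the void probabilities of $\Pi$ give
\[
P(X_1>u,X_{1+j}>v)=\bar F(u)\bar F(v)\exp\Big(\int_{-\infty}^{\min\{u,v\}}\Big(1-\frac j{d(y)}\Big)_+\lambda(y)\,dy\Big).
\]
The integrand vanishes unless $|y-x|\le\min\{\delta,j^{-a_0}\}$, and there it is bounded. Therefore $H_j(u,v)=P(X_1>u,X_{1+j}>v)-\bar F(u)\bar F(v)$ satisfies
\[
0\le H_j(u,v)\le Cj^{-a_0}\bar F(u)\bar F(v)\one\{\min\{u,v\}>x-\delta\}.
\]
Hoeffding's identity states that $\Cov(\Phi(X_1),\Phi(X_{1+j}))=\iint\Phi'(u)\Phi'(v)H_j(u,v)\,du\,dv$ for Lipschitz $\Phi$. With $\Phi(y)=y$ it gives $\theta_j=O(j^{-a_0})$, so \eqref{Un} applies to this sequence. With $\Phi=\Phi_n$, and together with \eqref{Phi}, it gives $|\Cov(\Phi_n(X_1),\Phi_n(X_{1+j}))|\le C\min\{h,j^{-a_0}\}$. Since $a_0>1$,
\begin{equation}\label{varU}
\Var U_n\le Ch^{2\beta-1}\Big(h+\sum_{j\ge1}\min\{h,j^{-a_0}\}\Big)\le Ch^{2\beta-1/a_0}=C .
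\end{equation}

Choose a nondegenerate compact interval $I$, not containing $0$, on which $k$ is positive. Put $\mathcal B_n=(0,n/2]\times(x-hI)$. For large $n$ and $y\in x-hI$ we have $\lambda(y)\asymp1$ and $d(y)\asymp h^{-2\beta}=o(n)$. Hence $\mu(\mathcal B_n)\asymp nh^{1+2\beta}=\nu_n^2\to\infty$. The variables
\[
Z_n=\frac{\Pi(\mathcal B_n)-\mu(\mathcal B_n)}{\sqrt{\mu(\mathcal B_n)}}
\]
are centred, and $EZ_n^4=3+1/\mu(\mathcal B_n)$ is bounded.

Regard $S_n=\sum_{i\le n}\Phi_n(X_i)$ as a bounded function of $\Pi$. Mecke's formula \citep[Theorem 4.1]{LP} gives
\[
\Cov\big(S_n,\Pi(\mathcal B_n)\big)=\int_{\mathcal B_n}E\big[S_n(\Pi\cup\{(t,y)\})-S_n(\Pi)\big]\,\mu(dt,dy).
\]
For large $n$, a point $(t,y)\in\mathcal B_n$ covers at least $d(y)/2$ indices, and all of them lie in $\{1,\dots,n\}$. Adding this point replaces each covered $X_i$ by $\min\{X_i,y\}$ and leaves the others unchanged. By \eqref{Phi} and the choice of $I$, the expected change in each covered term is
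\[
E\big[(\Phi_n(y)-\Phi_n(X_i))\one\{X_i>y\}\big]\ge\Phi_n(y)\bar F(y)-Ch\ge c .
\]
Thus $\Cov(S_n,\Pi(\mathcal B_n))\ge cn\int_{x-hI}\lambda(y)\,dy\ge cnh$, and so
\[
\Cov(U_n,Z_n)\ge\frac{c\,\nu_n}{\sqrt{\mu(\mathcal B_n)}}\ge c .
\]
In view of \eqref{Un} and \eqref{varU}, this contradicts Lemma~\ref{lem:test}. Hence $a>1/(2\beta)$.

\medskip
\emph{Step 3: conclusion.} We have $\Delta_n\ge h^{2\beta+1}\min\{n,\lfloor h^{-4/a}\rfloor\}$ and $nh^{2\beta+1}\to\infty$. So \eqref{Delta} forces $h^{2\beta+1-4/a}\to0$, that is, $a>4/(2\beta+1)$. Together with Step 2, this proves \eqref{threshold} for $\beta\le3/2$.

For $\beta>3/2$, write
\[
h^{2\beta-3}\sum_{j=1}^nj^{-a}\le\Delta_n+h^{2\beta-3}\sum_{1\le j\le h^{-4/a}}j^{-a}.
\]
The last term is $O(h^{2\beta+1-4/a})$ if $a<1$, and $O(h^{2\beta-3}\log(1/h))$ if $a\ge1$. It tends to zero in both cases, so \eqref{threshold} holds.
\end{proof}

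\end{document}
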